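# THE EXACT LIMITS OF ERROR RECYCLING IN HIGH-DIMENSIONAL ONLINE CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Intermittent Error Recycling (IER) moves the cost of unbiased gradient compression into lower-order terms, for smooth objectives and independent samples. We determine exactly how far this principle extends for convex, $G$-Lipschitz losses that form an arbitrary sequence fixed in advance. Iterates are unconstrained, the comparator has norm at most $D$, and randomness is shared. The workers upload a total of $b$ bits per coordinate per round on average. Put $\omega=1/(4^b-1)$, and let the dimension, and then the horizon $T$, tend to infinity. Without smoothness, the minimax expected regret is $(1+o(1))GD\sqrt{(1+\omega)T}$. Plain unbiased compression attains this, so no form of recycling improves even the leading constant. With $L$-smooth losses, the minimax regret is $GD\sqrt T+\frac12LD^2V(\omega)+o(1)$ for an explicit function $V$. Both formulas hold for every $b>0$ and every number of workers. The lower bounds allow biased compression, unlimited memory and bursts of communication, and they use losses that are not i.i.d.

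## 1 INTRODUCTION

An unbiased compressor with parameter $\omega$ can multiply the second moment of a gradient by $1+\omega$. Anonymous (2027) observes that a worker knows its own compression error and can cancel it later. Their method, IER, sends an exact correction every $K$ rounds. On smooth stochastic problems it has the leading term of uncompressed SGD, and compression contributes a term of order $T^{-2/3}$.

**The Optimal Recycling Problem.** That result does not say how small the remaining cost can be, or when the leading term can be protected at all. With independent samples, batching also protects it (Huang et al., 2022). Arbitrary data streams are a harder test, because batches of size $K$ multiply the worst-case regret by $\sqrt K$. They also have an exactly known uncompressed optimum, $GD\sqrt T$ for convex losses, so the cost of compression is a well-defined difference. We ask:

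*At a given bit rate, what is the smallest gap between compressed and uncompressed learning that any protocol can achieve?*

We answer this for unconstrained problems with convex Lipschitz losses fixed in advance, in the limit of large dimension. At a total rate of $b$ bits per coordinate per round, with $\omega=1/(4^b-1)$, we obtain the following.

| Losses | Minimax regret as $T\to\infty$ | Attained by |
|---|---|---|
| Lipschitz | $(1+o(1))\,GD\sqrt{(1+\omega)T}$ | plain unbiased compression |
| Lipschitz and $L$-smooth | $GD\sqrt T+\frac12LD^2V(\omega)+o(1)$ | filtered error recycling |

Variance inflation is therefore unavoidable in full without smoothness. With smoothness it shrinks to a constant that does not grow with the horizon. The function $V$ is defined in Eq. (3) and satisfies $V(\omega)\sim\omega\ln^2\omega/\pi^2$ as $\omega\to\infty$. The corresponding guarantee for IER is of order $\omega^2$.

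### 1.1 Related Work

**Error feedback.** Stich & Karimireddy (2020) and Huang et al. (2022) obtain compression-free leading terms under stochastic assumptions. Lin et al. (2022) and Thomsen et al. (2026) give sharp analyses of error compensation on a fixed objective.

**Lower bounds under compression.** Acharya et al. (2021) prove order-level bounds for quantizers that keep no private memory between gradients, which excludes recycling. The closest work is Yang et al. (2026), who give regret bounds of order $\sqrt{T/\delta}$ for $\delta$-contractive compressors on bounded domains. Their lower bound prescribes a compressor that randomly drops messages. It does not constrain a protocol that designs its own code. Kanade et al. (2012) exploit an oblivious adversary to save communication in the experts problem.

**Source coding.** The function $V$ is the distortion–rate function for source-uncorrelated distortion of Derpich et al. (2008a), evaluated at the spectrum of a random walk. Our encoder has the form of the feedback quantizers of Derpich et al. (2008b). Those works assume a known stochastic source and impose uncorrelated distortion or perfect reconstruction as a constraint. Our nonsmooth bound uses an entropy-power recursion from control (Nair & Evans, 2004). The factor $\ln^2/\pi^2$ also occurs in private continual counting (Henzinger et al., 2023).

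**Positioning of our contribution.** We obtain exact constants over all protocols, and for smooth losses the exact second-order term. There are two new ingredients. One is a reduction showing that low regret forces the server to track a hidden Gaussian process. The other is a correction that lets a code designed for white noise handle every gradient sequence.

## 2 BACKGROUND

### 2.1 Problem Setup

There are $M$ workers and $T$ rounds. In round $t$ the server plays $x_t\in\mathbb R^d$. Worker $i$ then observes $v_{t,i}=\nabla f_{t,i}(x_t)$, and the workers communicate. Dropping the index $i$ denotes an average over workers, as in $f_t$ and $v_t$.

**Assumption 2.1 (Losses).** The functions $f_{t,i}$ are fixed before the run. They are convex, differentiable and $G$-Lipschitz, with $L$-Lipschitz gradients. Here $0<L\le\infty$, and $L=\infty$ imposes no smoothness bound.

**Definition 2.2 (Rate-$b$ protocol).** Workers append bits to a public transcript. The transcript and shared randomness determine who speaks next, when a round ends, and what the server plays. A bit may depend on everything its sender has seen. At most $bdT$ bits are sent in total on every run.

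Only the uplink is charged, and memory and computation are unlimited. The definition covers finite-precision implementations of IER and of error feedback. The minimax regret is

$$\mathfrak R_L(T)=\limsup_{d\to\infty}\ \inf_{\text{rate-}b\text{ protocols}}\ \sup_{(f_{t,i}),\ \|u\|\le D}\ \mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big).$$

All our bounds also hold with $\liminf$ in place of $\limsup$.

### 2.2 Unbiased Compression

A random map $\mathcal C$ is an *unbiased compressor with parameter $\omega$* if $\mathbb E\,\mathcal C(x)=x$ and $\mathbb E\|\mathcal C(x)-x\|^2\le\omega\|x\|^2$. We describe a rate interchangeably by $b$, by $R=b\ln2$, or by

$$\omega=\frac1{e^{2R}-1}.$$

This is the known limit on the variance of an unbiased compressor using $b$ bits per coordinate (Safaryan et al., 2022). Appendix B recalls a code that approaches it.

## 3 BASELINE METHODS AND THEIR GAPS

### 3.1 Gradient Descent With and Without Compression

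Online gradient descent with $\eta=D/(G\sqrt T)$ has regret at most $GD\sqrt T$, which is optimal (Zinkevich, 2003; Abernethy et al., 2008). Suppose instead that one uniformly random worker $I$ sends $\mathcal C(v_{t,I})$ in each round. This estimate of $v_t$ is unbiased, with second moment at most $(1+\omega)G^2$. After retuning $\eta$, the same analysis gives

$$\text{regret}\le GD\sqrt{(1+\omega)T}.\tag{1}$$

### 3.2 Intermittent Error Recycling

On smooth losses, a centered error in the iterate has only a second-order cost.

**Lemma 3.1.** *Under Assumption 2.1 with $L<\infty$, if $x_t=\tilde x_t+e_t$ and $\mathbb Ee_t=0$, then for every fixed $u$,*

$$\mathbb E[f_t(x_t)-f_t(u)]\le\mathbb E\langle v_t,\tilde x_t-u\rangle+\tfrac L2\mathbb E\|e_t\|^2 .$$

*Proof.* Convexity gives $f_t(x_t)-f_t(u+e_t)\le\langle v_t,\tilde x_t-u\rangle$. Since $\nabla f_t(u)$ is deterministic, smoothness gives $\mathbb Ef_t(u+e_t)\le f_t(u)+\frac L2\mathbb E\|e_t\|^2$. ∎

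Consider IER with period $K$ and independent compressors of parameter $\omega'$, and take $\tilde x_t=-\eta\sum_{j<t}v_j$. After $k$ uncorrected steps, $\mathbb E\|e_t\|^2\le k\eta^2\omega'G^2/M$. With $\eta=D/(G\sqrt T)$, the lemma yields

$$\text{regret}\le GD\sqrt T+\frac{LD^2\omega'(K-1)}{4M}.\tag{2}$$

For one worker and small $b$, the budget forces both $\omega'$ and $K$ to be at least of order $1/b$. The gap guaranteed by (2) is then of order $\omega^2$ at best.

## 4 FILTERED ERROR RECYCLING

### 4.1 Key Idea: Shape the Error and Offset Correlations

IER leaves each error in the iterate until the next correction. We instead repay it gradually, through a filter that is optimal when successive gradients are uncorrelated.

Correlated gradients can make this filter much noisier. The extra noise, however, is a quadratic form in the gradients with zero diagonal. The server can earn back any such form by changing the weights of past gradients by $O(\eta^2)$. After this change, uncorrelated gradients are the worst case.

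### 4.2 Algorithm Description

Write $\operatorname{av}F=\frac1\pi\int_0^\pi F(\theta)\,d\theta$. For $\lambda>0$, set

$$s(\theta)=4\sin^2\frac\theta2,\qquad \rho(\theta)=\frac{1+\sqrt{1+4\lambda s(\theta)}}2,\qquad\text{so that}\quad\rho^2-\rho=\lambda s .$$

As $\lambda$ increases, $\rho/\sqrt\lambda$ decreases from $\infty$ to $\sqrt s$, and $\operatorname{av}\ln s=0$. The first equation below therefore has a unique solution $\lambda$, and the second defines a continuous function $V$:

$$\operatorname{av}\ln\frac{\rho}{\sqrt\lambda}=R=\frac12\ln\Big(1+\frac1\omega\Big),\qquad V(\omega)=\operatorname{av}\frac\lambda\rho.\tag{3}$$

Expand $\ln\rho=\sum_{k\in\mathbb Z}c_ke^{\mathrm ik\theta}$. The coefficients are real, even in $k$, and exponentially decaying. Define

$$q(X)=\exp\Big(-\sum_{k\ge1}c_kX^k\Big),\qquad Q(X)=(1-X)q(X)^2-1,\qquad\nu=\lambda e^{-c_0}.$$

Within a period, a power series acts on sequences as a lower-triangular Toeplitz matrix, so that $(qv)_t=\sum_{j=1}^tq_{t-j}v_j$. Since $Q(0)=0$, the filter $Q$ uses only past values. Let $\Gamma=\nu\,q^\top q$.

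**Algorithm 1: Filtered Error Recycling**

Start from $y=0$ and divide time into periods of length $K$, the last possibly shorter. For each local time $t=1,2,\dots$ in a period:

1. The server plays $x_t=y-\eta\sum_{j<t}(1+L\eta\Gamma_{tj})\hat v_j$.
2. Each worker forms $m_{t,i}=(qv_i)_t+(Q\varepsilon_i)_t$.
3. A uniformly random worker $I$ sends $h_t=\mathcal C(m_{t,I})$.
4. Each worker stores $\varepsilon_{t,i}=h_t-m_{t,i}$. The server computes $\hat v_t=(q^{-1}h)_t$.

Between periods, each worker sends $\sum_tv_{t,i}$ exactly, and the server sets $y\leftarrow y-\eta\sum_tv_t$.

### 4.3 Regret Guarantee

**Theorem 4.1.** *Suppose Assumption 2.1 holds with $L<\infty$. For any unbiased compressor with parameter $\omega>0$ and any $K\ge1$, Algorithm 1 with $\eta=D/(G\sqrt T)$ has expected regret at most*

$$GD\sqrt T+\tfrac12LD^2V(\omega)+O(T^{-1/2})$$

*against every $u$ with $\|u\|\le D$. The hidden constant depends only on $\omega,K,L,G,D$.*

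The proof is in Appendix A. Unlike in (2), the limiting gap does not grow with $K$. Corrections can thus be given an arbitrarily small share of the budget.

## 5 COMMUNICATION COMPLEXITY

Our main results show that (1) and Theorem 4.1 are both optimal. Fix any $M\ge1$ and $b,G,D>0$, let $\omega=1/(4^b-1)$, and let $\mathfrak R_L$ be the high-dimensional minimax regret of Section 2.1.

**Theorem 5.1 (Nonsmooth losses).**

$$\lim_{T\to\infty}\frac{\mathfrak R_\infty(T)}{GD\sqrt T}=\sqrt{1+\omega}=\frac1{\sqrt{1-4^{-b}}}.$$

**Theorem 5.2 (Smooth losses).** *For every $0<L<\infty$,*

$$\lim_{T\to\infty}\Big(\mathfrak R_L(T)-GD\sqrt T\Big)=\tfrac12LD^2V(\omega).$$

*Moreover, $V(\omega)\sim\omega$ as $\omega\to0$, and $V(\omega)\sim\omega\ln^2\omega/\pi^2$ as $\omega\to\infty$.*

Only the total rate matters, not the number of workers sharing it. At $b=1$, nonsmooth regret is inflated by the factor $2/\sqrt3$. At the same rate, evaluating (3) numerically gives a smooth gap of about $0.21\,LD^2$.

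Appendix B proves the upper bounds, Section 6 the lower bounds, and Appendix D the asymptotics of $V$.

## 6 LOWER BOUNDS

Each hard loss has two parts. A linear part in a fresh random direction forces the uncompressed regret. An orthogonal part penalizes distance from a moving target that the server can learn only through the transcript. The comparator depends on future directions, so it is far from the target. We therefore cut a narrow valley in the penalty, leading toward the comparator. In high dimension, the protocol's queries miss this valley. Hiding directions in this way is familiar from oracle lower bounds (Carmon et al., 2020).

Let $n=T-1\ge1$, and let $S$ be the $n\times n$ lower-triangular matrix of ones. Let $z_1,\dots,z_T$ be independent $\mathcal N(0,I_d/d)$ vectors, and write $(Az)_t=\sum_{j\le n}A_{tj}z_j$.

For a lower-triangular $A$, a *tracker of $A$* consists of discrete variables $\Pi_1,\dots,\Pi_n$ and estimates $y_t=y_t(\Pi_t)$ such that:

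- $\Pi_t$ is a function of $z_1,\dots,z_t$ and determines $\Pi_{t-1}$;
- $\Pi_n$ has entropy at most $RdT$ nats;
- $\|y_t\|\le\|A\|_F+1$.

Its errors are $Y_t=(Az)_t-y_t$. In the next three lemmas, $o_d(1)$ vanishes as $d\to\infty$ with all other parameters fixed, uniformly over protocols and trackers. Their proofs are in Appendix C.

**Lemma 6.1 (Regret forces tracking).** *Let $L<\infty$, let $A$ be lower triangular, and let $a,\beta,\alpha>0$ satisfy $a^2+\beta^2<G^2$ and $\alpha<D/\sqrt T$. Define $\phi(r)=Lr^2/2$ for $r\le\beta/L$, and $\phi(r)=\beta r-\beta^2/(2L)$ otherwise. Every rate-$b$ protocol has worst-case regret at least*

$$a\alpha T-\frac{L\alpha^2}2\|A-S\|_F^2+\inf_{\text{trackers of }A}\ \sum_{t=1}^n\mathbb E\,\phi(\alpha\|Y_t\|)-o_d(1).$$

**Lemma 6.2 (Tracking a random walk).** *Let $R_T=(RT+\frac12\ln T)/n$. Every tracker of $S$ satisfies*

$$\sum_t\mathbb E\|Y_t\|\ge n\,(e^{2R_T}-1)^{-1/2}-o_d(1).$$

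**Lemma 6.3 (A harder target).** *Take $\lambda$ from (3). Let $\chi(r)=r^2$ for $r\le\sqrt\lambda$, and $\chi(r)=2\sqrt\lambda\,r-\lambda$ otherwise. There are a constant $C_\omega$ depending only on $\omega$, and a lower-triangular $A$ independent of $d$, such that every tracker of $A$ satisfies*

$$\sum_t\mathbb E\chi(\|Y_t\|)-\|A-S\|_F^2\ge TV(\omega)-C_\omega-o_d(1).$$

**Proof of the lower bound in Theorem 5.1.** Apply Lemmas 6.1 and 6.2 with $A=S$, using $\phi(r)\ge\beta r-\beta^2/(2L)$ and $\mathfrak R_\infty\ge\mathfrak R_L$. Let $d\to\infty$, and then let $L\to\infty$ and $\alpha\uparrow D/\sqrt T$. This gives

$$\mathfrak R_\infty(T)\ge D\sqrt T\Big(a+\beta\,\frac nT\,(e^{2R_T}-1)^{-1/2}\Big).$$

As $T\to\infty$, the bracket tends to $a+\beta\sqrt\omega$. Its supremum over $a^2+\beta^2<G^2$ is $G\sqrt{1+\omega}$. ∎

**Proof of the lower bound in Theorem 5.2.** Let $T>\lambda L^2D^2/G^2$. Take $A$ from Lemma 6.3 and $\beta=L\alpha\sqrt\lambda$, so that $\phi(\alpha r)=\frac12L\alpha^2\chi(r)$. Apply Lemma 6.1. Let $d\to\infty$, then $a\uparrow\sqrt{G^2-\beta^2}$, and then $\alpha\uparrow D/\sqrt T$. We obtain

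$$\mathfrak R_L(T)\ge D\sqrt{G^2T-\lambda L^2D^2}+\tfrac12LD^2\big(V(\omega)-C_\omega/T\big).$$

The first term is $GD\sqrt T-O(T^{-1/2})$. ∎

## 7 CONCLUSION

For unconstrained convex learning on fixed data streams in high dimension, smoothness decides what error recycling can achieve. Without it, recycling cannot improve the leading constant of plain unbiased compression. With it, the optimal gap to uncompressed learning tends to $\frac12LD^2V(\omega)$. Our lower bounds do not cover i.i.d. samples or the nonconvex stationarity criterion used for IER. We also leave open the exact gap in fixed dimension and on constrained domains.

## A PROOF OF THEOREM 4.1

To prepare for finite precision, we allow two imperfections of size $\zeta\in[0,1]$.

**(a)** The compressor is unbiased, but satisfies only $\mathbb E\|\mathcal C(x)\|^2\le(1+\omega)\|x\|^2+\zeta^2G^2$.

**(b)** Step 1 uses $y+e^0$ in place of $y$. The vector $e^0$ is drawn at the start of the period, is conditionally centered, and has norm at most $\eta\zeta G$.

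We prove the regret bound

$$GD\sqrt T+\tfrac12LD^2\big(V(\omega)+(1+\nu/\omega)\zeta^2\big)+O(T^{-1/2}).\tag{4}$$

Theorem 4.1 is the case $\zeta=0$.

**Filter identities.** Let $\|\cdot\|_2$ denote the $\ell_2$ norm of the coefficients of a series, and put $\gamma=e^{c_0}$. Then $|q(e^{\mathrm i\theta})|^2=\gamma/\rho$, and (3) gives $\gamma^2/\lambda=1+1/\omega$. By Parseval's identity and $\rho^2-\rho=\lambda s$,

$$\|q\|_2^2=\gamma\operatorname{av}\frac1\rho,\qquad1+\|Q\|_2^2=\gamma^2\operatorname{av}\frac s{\rho^2}=\frac{\gamma^2}\lambda\Big(1-\operatorname{av}\frac1\rho\Big).$$

Since $\nu=\lambda/\gamma$, it follows that

$$\nu\|q\|_2^2=V,\qquad\frac1\omega-\|Q\|_2^2=\frac{\|q\|_2^2}\nu.\tag{5}$$

In particular, $\Gamma_{tt}\le V$.

**The noise in one period.** Consider a period of length $k\le K$. For a sequence, write $\|v\|^2=\sum_{t\le k}\|v_t\|^2$. By induction on $t$, the vectors $m_{t,i}$, $h_t$, $\varepsilon_{t,i}$ and $\hat v_t$ have second moments $O(1)$. Hence $\mathbb E\|x_t-y\|^2=O(\eta^2)$.

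The averaged errors $\varepsilon_t=h_t-m_t$ are martingale differences, and

$$m=qv+Q\varepsilon,\qquad\hat v=v+(1-X)q\varepsilon.\tag{6}$$

Let $\Xi=\frac1M\sum_i\|v_i-v\|^2$, so that $\|v\|^2\le kG^2-\Xi$. Since $\varepsilon_i-\varepsilon=-(m_i-m)$, we have $m_i-m=(1+Q)^{-1}q(v_i-v)$. These are fixed $k\times k$ matrices, so $\frac1M\sum_i\|m_i-m\|^2=O(\Xi)$. Condition (a) now gives

$$\mathbb E\|\varepsilon\|^2=\mathbb E\|h\|^2-\mathbb E\|m\|^2\le\omega\,\mathbb E\|m\|^2+O(\mathbb E\Xi)+k\zeta^2G^2.\tag{7}$$

The losses are fixed in advance, so $\nabla f_t(y)$ is determined before the period starts. For all $t,j$ in the period, smoothness and Cauchy–Schwarz give

$$\mathbb E\langle v_t,\varepsilon_j\rangle=\mathbb E\langle\nabla f_t(x_t)-\nabla f_t(y),\varepsilon_j\rangle=O(\eta).$$

By (6) and the orthogonality of the $\varepsilon_j$,

$$\mathbb E\|m\|^2\le\mathbb E\|qv\|^2+\|Q\|_2^2\,\mathbb E\|\varepsilon\|^2+O(\eta).$$

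Substitute this into (7), divide by $\omega$, and apply (5):

$$\mathbb E\|q\varepsilon\|^2\le\|q\|_2^2\,\mathbb E\|\varepsilon\|^2\le\nu\,\mathbb E\|qv\|^2+\frac\nu\omega k\zeta^2G^2+O(\eta+\mathbb E\Xi).$$

Set $\tilde x_t=y-\eta\sum_{j<t}(1+L\eta\Gamma_{tj})v_j$. By (6), with $(q\varepsilon)_0=0$,

$$e_t:=x_t-\tilde x_t=e^0-\eta(q\varepsilon)_{t-1}-L\eta^2\sum_{j<t}\Gamma_{tj}(\hat v_j-v_j).$$

This vector is centered, and $e^0$ is uncorrelated with the other two terms. Therefore

$$\mathbb E\|e\|^2\le\eta^2\Big(\nu\,\mathbb E\|qv\|^2+(1+\nu/\omega)k\zeta^2G^2+O(\eta+\mathbb E\Xi)\Big).\tag{8}$$

**Cancellation.** Let $y^+=y-\eta\sum_tv_t$. Expand the squares, using $\sum_{t,j}\Gamma_{tj}\langle v_t,v_j\rangle=\nu\|qv\|^2$:

$$\sum_t\langle v_t,\tilde x_t-u\rangle=\frac{\|y-u\|^2-\|y^+-u\|^2}{2\eta}+\frac\eta2\sum_t(1+L\eta\Gamma_{tt})\|v_t\|^2-\frac{L\eta^2\nu}2\|qv\|^2 .$$

Apply Lemma 3.1. The last term above cancels the contribution of the first term of (8). The middle term is at most $\frac\eta2(1+L\eta V)(kG^2-\Xi)$. For small $\eta$, its negative part absorbs the $O(\eta^2\mathbb E\Xi)$ from (8). Summing over periods bounds the regret by

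$$\frac{D^2}{2\eta}+\frac{\eta TG^2}2+\frac{L\eta^2TG^2}2\big(V+(1+\nu/\omega)\zeta^2\big)+O(T\eta^3),$$

which is (4). Since $\Xi\le KG^2$, the finitely many smaller values of $T$ are covered by enlarging the constant. ∎

## B THE UPPER BOUNDS WITH FINITELY MANY BITS

Fix $0<R''<R'<R$ and $\zeta\in(0,1]$, and put $\omega''=1/(e^{2R''}-1)$.

**The compressor.** We use a standard random spherical code. For each message, shared randomness supplies $\lceil e^{R'd}\rceil$ independent uniform unit vectors $\xi_j$. For a unit vector $\hat x$ and fixed $r\in(0,1)$,

$$\Pr(\langle\xi_j,\hat x\rangle\ge r)=(1-r^2)^{d/2}e^{o(d)}.$$

Hence $\mu_d:=\mathbb E\max_j\langle\xi_j,\hat x\rangle$ tends to $\sqrt{1-e^{-2R'}}$.

To compress $x$, send the index $J$ maximizing $\langle\xi_j,x\rangle$. Also send an independent unbiased rounding $\hat r$ of $\|x\|$ to an adjacent multiple of $\zeta G\mu_d$. The output $\hat r\xi_J/\mu_d$ is unbiased by rotational symmetry. Its second moment is at most $\|x\|^2/\mu_d^2+\zeta^2G^2$. Thus (a) holds with $\omega''$ for large $d$.

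The output norm is at most $\|x\|/\mu_d+\zeta G$. By induction within a period, all inputs to the compressor are bounded independently of $d$. Each message therefore uses $R'd/\ln2+O(1)$ bits.

**Theorem 5.1.** With this code, the method of Section 3.1 meets the budget for large $d$. Its regret is at most $GD\sqrt{(1+\omega''+\zeta^2)T}$. Let $\zeta\to0$ and $R''\uparrow R$. ∎

**Theorem 5.2.** Run Algorithm 1 with this code and the filters for $\omega''$. Replace each exact correction as follows. Every worker takes the sum of all its gradients since round one and rounds it, afresh and without bias, to the lattice $(\zeta G/\sqrt d)\mathbb Z^d$. The server uses $-\eta$ times the average of these roundings in place of $y$. This satisfies (b).

A worker transmits only the difference from its previous rounding. That difference is a lattice vector of norm at most $(K+2\zeta)G$. By a volume comparison, there are at most $(5(K/\zeta+3))^d$ such vectors. Choose $K$ so large that

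$$\frac MK\ln\big(5(K/\zeta+3)\big)<R-R'.$$

The protocol then has rate $b$ for large $d$. By (4),

$$\limsup_{T\to\infty}\big(\mathfrak R_L(T)-GD\sqrt T\big)\le\tfrac12LD^2\big(V(\omega'')+(1+\nu/\omega'')\zeta^2\big),$$

where $\nu$ depends only on $\omega''$. Let $\zeta\to0$, and then $R''\uparrow R$. ∎

## C PROOFS OF THE LOWER-BOUND LEMMAS

We write $\mathsf H$ for discrete entropy and $\mathsf h$ for differential entropy, both in nats.

### C.1 Proof of Lemma 6.1

**The losses.** Put $\delta=d^{-1/4}$ and $\Phi(x)=\phi(\|x\|)$. The function $\Phi$ is convex, $L$-smooth and $\beta$-Lipschitz. Let $P_t$ be the orthogonal projection onto $z_t^\perp$, and set

$$u=\alpha\sum_{j\le T}z_j,\qquad u_{>t}=\alpha\sum_{j>t}z_j,\qquad w_1=0,\qquad w_{t+1}=\alpha(Az)_t .$$

Fix $W>\max\{GD,G^2/L\}$. Define $\psi$ by $\psi(0)=0$ and $\psi'(r)=\min\{1,(2+r/W)_+\}$. Then $\psi$ is convex, $\psi(r)=r$ for $r\ge-W$, and $\psi(r)\ge\max\{r,-2W\}$ everywhere. Every worker receives

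$$f_t(x)=\psi(-a\langle z_t,x\rangle)+\min_{0\le\tau\le1}\Big\{\Phi\big(P_t(x-w_t-\tau u_{>t})\big)+\delta\tau\Big\}.\tag{9}$$

The second term is a partial minimum of a jointly convex function, so it is convex. It is also $\beta$-Lipschitz. At each $x$, fixing a minimizing $\tau$ gives an $L$-smooth function that touches it from above. It is therefore differentiable, with the gradient of that function, and it obeys the same quadratic upper bound. With convexity, this makes it $L$-smooth.

The two terms of (9) depend on orthogonal components of $x$. Thus $f_t$ satisfies Assumption 2.1 whenever $a^2\|z_t\|^2+\beta^2\le G^2$.

**The comparator.** Let $c=\alpha(\|A\|_F+1)$. Let $\mathcal E$ be the event that $\|u\|\le D$, that for all $t$

$$a^2\|z_t\|^2+\beta^2\le G^2,\qquad\|z_t\|\ge\tfrac12,\qquad\|w_t\|\le c,$$

and that

$$\sum_tf_t(u)\le-a\alpha T+\tfrac12L\alpha^2\|A-S\|_F^2+(T+1)\delta.\tag{10}$$

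Choosing $\tau=1$ and using $P_tz_t=0$ gives

$$f_t(u)\le\psi(-a\langle z_t,u\rangle)+\tfrac12L\alpha^2\|((S-A)z)_{t-1}\|^2+\delta,$$

where the middle term is zero for $t=1$. Since $\langle z_j,z_t\rangle=\mathbf 1_{j=t}+O_P(d^{-1/2})$, we have $\Pr(\mathcal E)\to1$. The event $\mathcal E$ is independent of the protocol's randomness.

**The valley is not found.** Consider an *ideal run*, with the same randomness, in which $\tau$ is fixed to zero in (9). In this run, the transcript after round $t$ depends only on $z_1,\dots,z_t$ and the protocol's randomness. Let $\mathcal B$ be the event that the ideal iterates satisfy, for all $t$,

$$\big\langle P_t\nabla\Phi(P_t(x_t-w_t)),u_{>t}\big\rangle\le\delta,\qquad|\langle z_t,x_t\rangle|\le\delta\|x_t\|,\qquad|\langle z_t,x_t-w_t\rangle|\le\delta\|x_t-w_t\|.$$

In each inner product, the Gaussian vector $u_{>t}$ or $z_t$ is independent of the other argument. Chebyshev's inequality gives $\Pr(\mathcal B^c)=O(d^{-1/2})$.

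On $\mathcal B$, the convex function of $\tau$ in (9), evaluated at $x=x_t$, has a nonnegative derivative at zero. So $\tau=0$ is a minimizer, and the real and ideal losses have the same value and gradient at $x_t$. By induction, the two runs coincide on $\mathcal B$.

**The protocol's loss.** Write $r_t=\|x_t-w_t\|$. On $\mathcal E\cap\mathcal B$,

$$f_t(x_t)\ge-a\delta(r_t+c)+\phi(r_t)-2\beta\delta r_t\ge(1-O(\delta))\phi(r_t)-O(\delta),$$

because $\beta r\le\phi(r)+\beta^2/(2L)$.

Let $\alpha y_t$ be the projection of the ideal iterate $x_{t+1}$ onto the ball of radius $c$. On $\mathcal E$, this ball contains $w_{t+1}$, so $r_{t+1}\ge\alpha\|Y_t\|$. For each value of the protocol's randomness, there are at most $2^{bdT}$ complete transcripts. The ideal transcripts and the $y_t$ therefore form a tracker.

The variables $\phi(\alpha\|Y_t\|)$ have second moments bounded uniformly in $d$. Restricting them to $\mathcal E\cap\mathcal B$ thus changes their means by $o_d(1)$. On $\mathcal E\setminus\mathcal B$, we use $f_t\ge-2W$. For the real run, we conclude that

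$$\mathbb E\Big[\sum_tf_t(x_t)\,\Big|\,\mathcal E\Big]\ge\sum_{t\le n}\mathbb E\,\phi(\alpha\|Y_t\|)-o_d(1).$$

Subtract (10). The worst-case regret is at least the average regret over the admissible instances in $\mathcal E$, which proves the lemma. ∎

### C.2 Proof of Lemma 6.2

For a random vector $Z$ and a discrete variable $\Pi$, let

$$N(Z\mid\Pi)=\frac d{2\pi e}\exp\Big(\frac2d\,\mathsf h(Z\mid\Pi)\Big).$$

Then $N(z_t)=1$. The entropy power inequality states that $N(Z+Z')\ge N(Z)+N(Z')$ for independent vectors with densities (Cover & Thomas, 2006).

Put $p_t=N((Sz)_t\mid\Pi_t)$ and $p_0=0$, with $\Pi_0$ constant. Apply the inequality given each value of $\Pi_{t-1}$, and average using the convexity of $x\mapsto\ln(1+e^x)$. This gives $N((Sz)_t\mid\Pi_{t-1})\ge p_{t-1}+1$. Hence

$$\frac d2\ln\frac{p_{t-1}+1}{p_t}\le\mathsf h((Sz)_t\mid\Pi_{t-1})-\mathsf h((Sz)_t\mid\Pi_t)\le\mathsf H(\Pi_t\mid\Pi_{t-1}).$$

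Sum over $t$ and use $p_n\le n$:

$$\sum_{t\le n}\tfrac12\ln(1+1/p_t)\le RT+\tfrac12\ln T=nR_T .$$

The function $r\mapsto\ln(1+r^{-2})$ is convex and decreasing. By Jensen's inequality, $\sum_t\sqrt{p_t}\ge n(e^{2R_T}-1)^{-1/2}$.

Finally, let $r=\mathbb E\|Y_t\|$. Comparison with the density proportional to $e^{-d\|y\|/r}$, followed by Stirling's formula, gives

$$\mathsf h((Sz)_t\mid\Pi_t)\le\mathsf h(Y_t)\le\frac d2\ln\frac{2\pi er^2}d+O(\ln d).$$

Thus $\mathbb E\|Y_t\|\ge(1-o_d(1))\sqrt{p_t}$, and the lemma follows. ∎

### C.3 Proof of Lemma 6.3

**The target.** The tridiagonal matrix $\Lambda=(S^\top S)^{-1}$ has eigenvalues $s(\theta_j)$, where $\theta_j=(2j-1)\pi/(2n+1)$ for $1\le j\le n$ (see, e.g., Henzinger et al., 2023). Put $\rho_j=\rho(\theta_j)$ and

$$B=\tfrac12\,S\big(I+(I+4\lambda\Lambda)^{1/2}\big).$$

Since $\det S=1$ and $\rho^2-\rho=\lambda s$,

$$\det B=\prod_j\rho_j,\qquad\|B-S\|_F^2=\sum_j\frac{(\rho_j-1)^2}{s(\theta_j)}=\sum_j\Big(\lambda-\frac\lambda{\rho_j}\Big).\tag{11}$$

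Let $A$ be the lower-triangular part of $B$, including the diagonal. Put $U_t=((B-A)z)_t$ and $\kappa_t=\mathbb E\|U_t\|^2$. The centered vector $U_t$ involves only $z_j$ with $j>t$, so it is independent of $Y_t$. Also,

$$\|B-S\|_F^2=\|A-S\|_F^2+\sum_t\kappa_t.\tag{12}$$

**An entropy bound.** Let $r_t$ be the smallest multiple of $1/d$ exceeding $\|Y_t\|$. Then $dr_t$ is a positive integer with mean $O(d)$, so $\mathsf H(r_t)=O(\ln d)$. We have $(Bz)_t-y_t=Y_t+U_t$ and $\mathbb E[\|Y_t+U_t\|^2\mid r_t]\le r_t^2+\kappa_t$. Gaussians maximize entropy for a given second moment, so

$$\begin{aligned}\frac{nd}2\ln\frac{2\pi e}d+d\ln\det B=\mathsf h(Bz)&\le\mathsf H(\Pi_n)+\sum_t\mathsf h(Y_t+U_t)\\&\le RdT+\sum_t\big(\mathsf H(r_t)+\mathsf h(Y_t+U_t\mid r_t)\big)\\&\le RdT+O(\ln d)+\frac d2\sum_t\mathbb E\ln\frac{2\pi e(r_t^2+\kappa_t)}d.\end{aligned}$$

Therefore

$$\sum_t\mathbb E\ln(r_t^2+\kappa_t)\ge2\sum_j\ln\rho_j-2RT-o_d(1).\tag{13}$$

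**Conclusion.** For $r>0$ and $\kappa\ge0$,

$$\chi(r)+\kappa\ge\lambda+\lambda\ln\frac{r^2+\kappa}\lambda.$$

For $r\le\sqrt\lambda$, this is the inequality $x\ge1+\ln x$. Beyond that point, the left side has slope $2\sqrt\lambda$, and the right side has slope at most $2\lambda/r\le2\sqrt\lambda$.

Apply this to $(r_t,\kappa_t)$, and note that $\chi(r_t)\le\chi(\|Y_t\|)+2\sqrt\lambda/d$. Together with (11)–(13), this gives

$$\sum_t\mathbb E\chi(\|Y_t\|)-\|A-S\|_F^2\ge\sum_j\Big(\frac\lambda{\rho_j}+2\lambda\ln\frac{\rho_j}{\sqrt\lambda}\Big)-2\lambda RT-o_d(1).$$

The sum on the right is a Riemann sum of a Lipschitz function of $\theta$. By (3), it equals $T(V+2\lambda R)+O(1)$, with a constant depending only on $\omega$. ∎

## D ASYMPTOTICS OF $V$

As $\lambda\to0$, $\rho\to1$ uniformly. Then (3) gives $V\sim\lambda\sim e^{-2R}\sim\omega$.

For $\lambda\to\infty$, use $\operatorname{av}\ln s=0$ to write $R=\operatorname{av}\operatorname{arsinh}\big(1/(2\sqrt{\lambda s})\big)$. Split this integral and the integral for $V$ at $\theta=\lambda^{-1/2}$. The parts below that point contribute $O(\lambda^{-1/2})$ to $R$ and $O(\sqrt\lambda)$ to $V$. Above it,

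$$\operatorname{arsinh}\frac1{2\sqrt{\lambda s}}=\frac1{2\sqrt{\lambda s}}+O\Big(\frac1{\lambda s}\Big),\qquad\frac\lambda\rho=\sqrt{\frac\lambda s}+O\Big(\frac1s\Big),\qquad\frac1{\sqrt s}=\frac1\theta+O(1).$$

Hence

$$R=\frac{\ln\sqrt\lambda+O(1)}{2\pi\sqrt\lambda},\qquad V=\frac{\sqrt\lambda\,(\ln\sqrt\lambda+O(1))}\pi.$$

Since $2R\sim1/\omega$, we have $\ln\sqrt\lambda\sim\ln\omega$. Multiplying the two expressions gives $V\sim\omega\ln^2\omega/\pi^2$. ∎
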